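# The Exact Worst-Case Price of Sensing Without Collaboration under Mean Squared Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed compressed sensing lets sensors that never communicate exploit their correlation, but its guarantees have been tied to particular signal models. We determine the worst-case cost of not collaborating over all ensembles with finite second moments, for any number of sensors and any signal length. The setting is a long block of i.i.d. snapshots with known law, a mean squared error target at each sensor, and unrestricted decoding time. Suppose that an optimal joint encoder meets the targets with $R$ nats per snapshot. Separate encoders can always meet $\lambda$ times the targets with a total of $\alpha R$ nats if and only if $\alpha(1-e^{-\lambda/\alpha})\ge1$. In particular, both factors can be $e/(e-1)$. Separate linear sensors can always do so with a total of $\mu R$ measurements if and only if $\lambda\ge(\mu/2)(e^{2/\mu}-1)$. Gaussian matrices, with time sharing and a suitable allocation of rows, attain this bound.**

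## I. INTRODUCTION

Signals recorded by nearby sensors are usually much cheaper to describe together than one at a time. An encoder that sees all of them can remove every form of redundancy, and the rate–distortion function gives its exact cost. A sensor network seldom has such an encoder, because bringing the raw data to one place is the very expense that compression should avoid.

### A. Distributed compressed sensing (DCS)

Duarte, Sarvotham, Baron, Wakin, and Baraniuk [1] proposed that each sensor send a few random projections of its own signal, leaving all use of the correlation to the decoder. For $K$-sparse signals with a common support and Gaussian coefficients, they proved that $K$ measurements per sensor suffice as the network grows. An oracle that knows the support needs just as many.

This raises a question that does not mention sparsity. How much can be lost, for an arbitrary ensemble, when an ideal joint encoder is replaced by isolated sensors taking random projections? The loss could conceivably grow with the signal length or with the number of sensors.

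### B. The price of separation

We show that it grows with neither, and we find its worst-case value. Our results concern long blocks of i.i.d. snapshots from a known law with finite second moments. Cost is summed over the network, and mean squared error is controlled at every sensor.

- Sensors that send bits need at most $e/(e-1)\approx1.58$ times the joint rate if they are allowed $e/(e-1)$ times the distortion, about 2 dB. Theorem 1 gives the whole optimal trade-off.
- Sensors that take Gaussian projections need, with time sharing, at most two measurements per nat of the joint rate if they are allowed $e-1\approx1.72$ times the distortion. Theorem 3 gives the whole trade-off, and no other matrices improve it in the worst case.

Section II reviews earlier work, and Section III defines the two sensing models. Section IV gives the reconstruction schemes and a family of ensembles on which they cannot be improved. Section V discusses consequences and limitations.

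## II. JOINT AND SEPARATE COMPRESSION

Let $X=(x_1,\dots,x_J)$, with $x_j\in\mathbb R^N$, have any law with $E\|X\|^2<\infty$. For targets $D=(D_1,\dots,D_J)\in(0,\infty)^J$, the *joint rate–distortion function* is
$$R(D)=\inf\{I(X;V):\ V=(v_1,\dots,v_J),\ E\|x_j-v_j\|^2\le D_j\ \text{for all } j\}.$$
It is finite, and it is the least rate of an encoder that sees all $J$ signals. Information is measured in nats.

Separation costs nothing in lossless coding [2]. The lossy problem of Berger and Tung [3] is open in general, although it has been solved for two scalar Gaussian sources [4]. For arbitrary sources, the bounds on the loss that we know are additive. Zamir's argument [5] gives half a bit per real coordinate; see also [6], [7]. This amounts to $JN/2$ bits, which can dwarf $R(D)$ for the ensembles of interest in compressed sensing. Kashyap et al. [8] obtained a loss independent of $J$ for samples of a fixed Gaussian field.

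For linear sensors, measurement regions are known for ensemble sparsity models [9] and for linearly correlated sources [10]. Arbitrary sources have been treated for a single sensor, through information dimension [11] and through compression codes [12], [13]. The closest result is [13, Theorem 1], whose error bound carries a factor that grows with the undersampling ratio. Reeves and Pfister [14] related the information in one further Gaussian measurement to the minimum mean squared error (MMSE), for one signal with i.i.d. entries. We adapt that idea in Section IV-B. Other comparisons of MMSE with rate–distortion functions appear in [15].

We use four standard results.

**Berger–Tung bound** [3], [16]. For a finite-valued source, pass each $x_j$ through its own independent channel with finite-valued output $\tilde x_j$. Separate encoders can approach the total rate $I(X;\tilde X)$ together with the distortions of any estimator based on $\tilde X$.

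**I-MMSE formula** [17]. If $E\|Y\|^2<\infty$ and $Z$ is an independent standard Gaussian vector, then $t\mapsto I(Y;\sqrt t\,Y+Z)$ is continuous on $[0,\infty)$, and its derivative is half the MMSE of $Y$.

**Hypercontractivity** [18]. If $(\zeta,\xi)$ consists of independent Gaussian pairs, each with correlation $\rho$, then $\|E[f(\zeta)\mid\xi]\|_{1+\delta}\le\|f(\zeta)\|_{1+\rho^2\delta}$ for $\delta>0$.

**Gaussian concentration** [19]. For a standard Gaussian vector $\omega$ and a measurable set $\mathcal G$, we have $P(\omega\in\mathcal G)\,P(\operatorname{dist}(\omega,\mathcal G)\ge t)\le e^{-t^2/4}$.

## III. SENSING MODELS

The network observes $n$ i.i.d. snapshots of $X$. Sensor $j$ sees only its own block $x_j^n\in\mathbb R^{nN}$ and sends one message. From all the messages, the decoder forms estimates with distortions $\Delta_j=n^{-1}E\|x_j^n-\hat x_j^n\|^2$. Encoders may use randomness that is independent of the source and known to the decoder. Message sizes are fixed in advance, and there is no feedback.

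A pair $(c,\Delta)$ is *achievable* if, for every $\varepsilon>0$, some scheme has cost at most $c+\varepsilon$ and distortions at most $\Delta_j+\varepsilon$. The achievable pairs form a closed subset of the nonnegative orthant. This set is convex, by time sharing, and it is preserved when a coordinate is increased. We consider two notions of cost.

### A. Digital sensors

Sensor $j$ sends an arbitrary function of $x_j^n$ with values in a finite set $\mathcal W_j$. The cost is $n^{-1}\sum_j\ln|\mathcal W_j|$. Let $R_{\rm sep}(\Delta)$ be the least achievable cost.

### B. Linear sensors

Sensor $j$ sends $y_j=\Phi_jx_j^n$, where $\Phi_j$ has $M_j$ rows. The cost is $n^{-1}\sum_jM_j$. Let $M_{\rm sep}(\Delta)$ be the least achievable cost.

A *Gaussian scheme* uses independent matrices with i.i.d. standard Gaussian entries, as in [1], and decodes by conditional expectation. Its encoders depend on the source only through the numbers $M_j$.

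## IV. RECONSTRUCTION SCHEMES AND CONVERSE BOUNDS

### A. Recovery from separate digital descriptions

For $s\in[0,\infty)^J$, let $\tilde x_j=\sqrt{s_j}\,x_j+z_j$, where the $z_j$ are independent standard Gaussian vectors. Put $I(s)=I(X;\tilde X)$, and let $e_j(s)$ be the MMSE of $x_j$ given $\tilde X$. Our scheme shares time among Berger–Tung codes for these channels.

**Theorem 1.** *Let $\alpha,\lambda>0$. The inequality*
$$R_{\rm sep}(\lambda D)\le\alpha R(D)$$
*holds for all $J$, $N$, laws with finite second moments, and positive targets $D$ if and only if $\alpha(1-e^{-\lambda/\alpha})\ge1$.*

For such a pair, the optimal multiterminal sum rate at distortion $\lambda D$ therefore lies between $R(\lambda D)$ and $\alpha R(D)$. Either factor can be brought close to one at the expense of the other, but neither can equal one.

*Proof of sufficiency.* The pair $(I(s),e(s))$ is achievable. To reduce to finite alphabets, first quantize each $\tilde x_j$ finely. This does not increase the information and changes the MMSEs arbitrarily little. Then replace each $x_j$ by finite quantizations converging almost surely and in $L^2$. The channel probabilities are bounded and continuous in $x_j$, so the information and the distortions converge.

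Next, as in [5], let $V$ be admissible for $R(D)$, with $(X,V)$ independent of the noise. Compare the law of $\tilde X$ given $X$ with the unit Gaussian centered at $(\sqrt{s_j}v_j)_j$. This gives $I(X;\tilde X\mid V)\le\frac12\sum_js_jD_j$. Since $I(V;\tilde X)\le I(X;V)$,
$$I(s)\le R(D)+\tfrac12\sum_js_jD_j.\tag{1}$$

Write $R=R(D)$, and suppose that $(\alpha R,\lambda D)$ is not achievable. A linear functional with nonnegative coefficients strictly separates it from the achievable set. Slightly increasing the coefficient of the cost preserves the separation, so we may normalize that coefficient to one. Thus there are $w_j\ge0$ such that, with $d=\sum_jw_jD_j$,
$$I(s)+\sum_jw_je_j(s)>Q:=\alpha R+\lambda d\qquad\text{for all }s.$$
Let $g(t)=I(2tw)$. By the I-MMSE formula, $g+g'>Q$, and $g(0)=0$. Integrating $(e^tg)'$ up to $\tau=\lambda/\alpha$ yields
$$g(\tau)>Q(1-e^{-\tau})\ge Q/\alpha=R+\tau d,$$
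which contradicts (1). ∎

Necessity is proved in Section IV-C.

### B. Recovery from Gaussian measurements

Let $\psi_n(m)$ be the minimum of $\max_j\Delta_j/D_j$ over Gaussian schemes with block length $n$ and cost at most $m$. These functions are nonincreasing and uniformly bounded, and they vanish for $m\ge JN$. Write $\ln^+t=\ln\max(t,1)$.

**Theorem 2.** *For every law with finite second moments and all positive targets $D$,*
$$\limsup_{n\to\infty}\int_0^\infty\ln^+\psi_n(m)\,dm\le2R(D).\tag{2}$$
*In particular, for every $m>0$ there are Gaussian schemes of cost at most $m$ with $\limsup_n\Delta_j\le D_je^{2R(D)/m}$ for all $j$.*

**Theorem 3.** *Let $\mu,\lambda>0$. The inequality*
$$M_{\rm sep}(\lambda D)\le\mu R(D)$$
*holds for all $J$, $N$, laws with finite second moments, and positive targets $D$ if and only if $\lambda\ge\frac\mu2(e^{2/\mu}-1)$. In that case, time sharing among Gaussian schemes suffices.*

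The main task is to divide the rows among the sensors. We first allow feedback and always query the sensor that is furthest from its target. We then show that the feedback can be removed.

*Preliminaries.* Pass to a subsequence that attains the upper limit in (2) and on which $\psi_n$ converges pointwise to a function $\psi$ (Helly's theorem). Put $m_*=\sup\{m:\psi(m)>1\}$, or zero if that set is empty. Fix an admissible $V$ with $I(X;V)<\infty$. By bounded convergence, it suffices to prove
$$\int_0^{m_*}\ln\psi(m)\,dm\le2I(X;V).\tag{3}$$
Constants in this subsection may depend on the law of $(X,V)$, but not on $n$.

Take $n$ i.i.d. copies of $(X,V)$, and set $u=X^n/\sqrt n$ and $v=V^n/\sqrt n$. Let $T_n$ be the set of $u$ for which the empirical law of the snapshots is within $\eta_n$ of the law of $X$ in quadratic Wasserstein distance. Choose $\eta_n\to0$ so slowly that $P(T_n)\to1$. Then:

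- $T_n$ is invariant under permutations of the snapshots.
- Any two elements of $T_n$ are within distance $2\eta_n$ after one of them is suitably permuted.
- On $T_n$, each $\|u_j\|$ is within $\eta_n$ of $(E\|x_j\|^2)^{1/2}$. In particular, $\|u\|\le A$ for a constant $A$.

Unless stated otherwise, we condition on $u\in T_n$. The chain rule and the $L^1$ law of large numbers give
$$I(u;v)\le nI(X;V)/P(T_n),\qquad E(\|u_j-v_j\|^2-D_j)_+\to0.\tag{4}$$

Fix $\varepsilon>0$ and let $\sigma^2=\varepsilon\min_jD_j$. For $i=0,1,\dots$, the procedure with feedback is as follows.

1) **Assess:** Given the data $F_i$ collected so far, compute $\Gamma_{j,i}=\operatorname{Cov}(u_j\mid F_i)$ for each $j$.

2) **Select:** Let $j_i$ be the first index attaining $\rho_i=\max_j\operatorname{tr}\Gamma_{j,i}/D_j$.

3) **Measure:** Record $g_i$ and $y_i=\langle g_i,u_{j_i}\rangle+\sigma z_i$, where the vector $g_i$ and the scalar $z_i$ are fresh standard Gaussians.

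The noise is artificial and can be added by the decoder. Our first lemma is an entropy form of the classical fact that random projections are nearly Gaussian [20], [14].

**Lemma 1.** *Let $U$ be a centered random vector with $\|U\|\le2A$, and let $U'$ be an independent copy. Put $\nu=E\|U\|^2$ and $\delta=E|\langle U,U'\rangle|+E\big|\|U\|^2-\nu\big|$. For every $\varepsilon'>0$ there is $C=C(A,\sigma,\varepsilon')$ such that, for independent standard Gaussians $g$ and $z$,*
$$h(\langle g,U\rangle+\sigma z\mid g)\ge\tfrac12\ln\big(2\pi e(\nu+\sigma^2)\big)-\varepsilon'-C\sqrt\delta.$$

*Proof.* Let $p_g$ be the conditional density of $y=\langle g,U\rangle+\sigma z$, and let $q$ be the $\mathcal N(0,\nu+\sigma^2)$ density. Since $Ey^2=\nu+\sigma^2$, the entropy deficit equals $E\int p_g\ln(p_g/q)$. The function $f(t)=(2\pi(t+2\sigma^2))^{-1/2}$ is Lipschitz on $[0,\infty)$, so
$$E\|p_g-q\|_2^2=Ef(\|U-U'\|^2)-2Ef(\|U\|^2+\nu)+f(2\nu)=O(\delta).$$
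Note that $p_g\le(2\pi\sigma^2)^{-1/2}$, and let $H\ge1$. On $|y|\le H$ we have $p_g\ln(p_g/q)\le p_g(p_g-q)/q\le C_H|p_g-q|$. This region contributes $O_H(\sqrt\delta)$. Elsewhere $\ln(p_g/q)\le O(1+y^2)$, and the bounded fourth moment of $y$ limits the contribution to $O(H^{-2})$. Take $H$ large. ∎

**Lemma 2.** *The procedure satisfies*
$$\frac1n\sum_{i<m_*n}E\ln\frac{\rho_iD_{j_i}+\sigma^2}{D_{j_i}+\sigma^2}\le2I(X;V)+o(1).$$

*Proof.* Condition on $F_i$. Write $\bar u=E[u_{j_i}\mid F_i]$, $U=u_{j_i}-\bar u$, $\Gamma=\Gamma_{j_i,i}$, and $\nu=\operatorname{tr}\Gamma\le A^2$. Let $C_0=3A^2+\sigma^2$. The estimator $\bar u+C_0^{-1}\Gamma g_i(y_i-\langle g_i,\bar u\rangle)$ has mean squared error
$$\nu-\frac{2\operatorname{tr}\Gamma^2}{C_0}+\frac{(\nu+\sigma^2)\operatorname{tr}\Gamma^2+2\operatorname{tr}\Gamma^3}{C_0^2}\le\nu-\frac{\operatorname{tr}\Gamma^2}{C_0}.$$
The expected posterior variances of the other sensors do not increase. Telescoping gives $\sum_iE\operatorname{tr}\Gamma_{j_i,i}^2\le C_0A^2$.

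Since $\|U\|^2=\|u_{j_i}\|^2-\|\bar u\|^2-2\langle\bar u,U\rangle$, the parameter of Lemma 1 obeys
$$\delta_i\le(\operatorname{tr}\Gamma^2)^{1/2}+2A(\operatorname{tr}\Gamma^2)^{1/4}+O(\eta_n).$$
By Jensen's inequality, $\sum_{i<m_*n}E\sqrt{\delta_i}=o(n)$. Lemma 1 therefore gives
$$\sum_{i<m_*n}h(y_i\mid F_i,g_i)\ge\tfrac12\sum_{i<m_*n}E\ln\big(2\pi e(\rho_iD_{j_i}+\sigma^2)\big)-o(n).$$

In the other direction, bound entropy by cross entropy with $\mathcal N(\langle g_i,v_{j_i}\rangle,D_{j_i}+\sigma^2)$. By (4), uniformly in $i$,
$$h(y_i\mid F_i,g_i,v)\le\tfrac12E\ln\big(2\pi e(D_{j_i}+\sigma^2)\big)+o(1).$$
The differences of these entropies sum to the information between $v$ and the collected data. That information is at most $I(u;v)$, and (4) completes the proof. ∎

The next lemma removes the feedback. It combines a blowing-up argument [21] with cross validation [22].

**Lemma 3.** *Let $0\le m<m'$ and $\lambda>0$. If $\limsup_nP(\rho_{\lfloor mn\rfloor}\le\lambda)>0$, then $\psi(m')\le\lambda$.*

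*Proof.* Work on a further subsequence where this probability stays bounded away from zero.

*Step 1: fix the allocation.* Draw each sensor's sequence of rows and noises in advance. After $\lfloor mn\rfloor$ steps there are at most $(mn+1)^J$ possible vectors of row counts. Hence some fixed vector $(M_j)$ occurs together with $\rho_{\lfloor mn\rfloor}\le\lambda$ with probability at least $n^{-O(1)}$.

Consider the fixed design that reads the first $M_j$ rows and outcomes of each sensor $j$. Its data determine whether the procedure has counts $(M_j)$. When it does, the two designs have the same data and the same posterior. So in the fixed design, with probability at least $n^{-O(1)}$, the posterior variance of every $u_j$ is at most $\lambda D_j$.

*Step 2: find one good signal.* Fix a sensor $j$ and an integer $k\ge1$, and put $r_j^2=(1+2/k)\lambda D_j$. A *candidate* is the $j$th component of the average of $k$ independent posterior samples. Given the data, its expected squared distance from $u_j$ is $1+1/k$ times the posterior variance. On the event of Step 1, Markov's inequality places it within $r_j$ of $u_j$ with probability at least $1/(k+2)$.

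Let $\Phi$ be the block diagonal matrix of the design, and let $\omega$ list its Gaussian entries and the noise $z$. Let $\pi(u,\omega)$ be the probability that a candidate is within $r_j$ of $u_j$ when the data are generated by $(u,\omega)$. We have shown that $E\pi\ge n^{-O(1)}$. Thus there are $u^\circ\in T_n$ and a constant $C$ for which
$$\mathcal G(u^\circ)=\{\omega:\pi(u^\circ,\omega)\ge n^{-C}\}$$
has probability at least $n^{-C}$. The prior and the law of $\Phi$ are invariant under permutations of the snapshots, so every permutation of $u^\circ$ has this property too.

*Step 3: pass to all signals.* Fix any $u\in T_n$, and permute $u^\circ$ so that $\|u-u^\circ\|\le2\eta_n$. With probability $1-o(1)$, uniformly in $u$, we have $\|\Phi\|_{\rm op}+\|z\|=O(\sqrt n)$ and, by Gaussian concentration, $\omega$ is within $n^{1/4}$ of some $\omega^\circ\in\mathcal G(u^\circ)$. Uniformly in $u'\in T_n$, the residuals
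$$\Phi(u-u')+\sigma z\qquad\text{and}\qquad\Phi^\circ(u^\circ-u')+\sigma z^\circ$$
then have norm $O(\sqrt n)$ and differ by $o(\sqrt n)$.

The two log-likelihoods differ by $o(n)$, so the two posteriors agree within a factor $e^{o(n)}$. A candidate drawn from the actual posterior is therefore within $r_j+2\eta_n$ of $u_j$ with probability at least $e^{-\epsilon_nn}$, for a deterministic sequence $\epsilon_n\to0$.

*Step 4: validate.* The decoder draws $\lceil ne^{\epsilon_nn}\rceil$ candidates. With probability $1-o(1)$, one of them is that close to $u_j$. Give sensor $j$ another $\lfloor(m'-m)n/J\rfloor$ noiseless Gaussian rows, and output the candidate with the smallest residual on these rows.

There are only $e^{o(n)}$ candidates. By chi-square concentration and a union bound, with probability $1-o(1)$ all normalized residuals equal the true distances up to a factor $1+o(1)$. The error is thus at most $r_j+o(1)$ with probability $1-o(1)$.

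This decoder is defined for all data, and its output has norm at most $A$. The variables $\|x_j^n\|^2/n$ are uniformly integrable. Hence its distortion under the original, unconditioned law is at most $r_j^2+o(1)$, and conditional expectation does at least as well.

The allocation $(M_j)$ does not depend on the sensor chosen in Step 2, so this bound holds for all sensors at total cost at most $m'$. We obtain $\psi(m')\le(1+2/k)\lambda$. Let $k\to\infty$. ∎

*Proof of Theorem 2.* Let $m<m_*$ be a continuity point of $\psi$. By Lemma 3, $P(\rho_{\lfloor mn\rfloor}\le\lambda)\to0$ for every $\lambda<\psi(m)$. The ratio in Lemma 2 lies between two positive constants and is at least $\rho_i/(1+\varepsilon)$. Fatou's lemma gives
$$\int_0^{m_*}\ln\frac{\psi(m)}{1+\varepsilon}\,dm\le2I(X;V).$$
Letting $\varepsilon\to0$ proves (3), and hence (2). The last assertion follows because $m\ln^+\psi_n(m)$ is at most the integral in (2). ∎

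*Proof of sufficiency in Theorem 3.* Put $R=R(D)$ and $\tau=2/\mu$. It is enough to treat $\lambda=(e^\tau-1)/\tau$, which exceeds one. Suppose that $(\mu R,\lambda)$ lies outside the closed convex hull of $\{(m,t):m\ge0,\ t\ge\psi(m)\}$. By strict separation, with both coefficients perturbed to be positive, there are $d>0$ and $Q$ such that
$$m+d\psi(m)\ge Q>\mu R+d\lambda\qquad\text{for all }m\ge0.$$
Then $Q>d$. Theorem 2 and the inequality $t\ln t-t\ge\tau t-e^\tau$ give
$$2R\ge\int_0^{Q-d}\ln\frac{Q-m}{d}\,dm=Q\ln\frac Qd-Q+d\ge\tau(Q-d\lambda)>2R,$$
a contradiction. So time sharing among Gaussian schemes achieves $(\mu R,\lambda D)$. ∎

### C. Converse via a hidden common dictionary

One construction proves both converses. All signals are sparse, up to noise, in a shared random dictionary, yet each sensor by itself sees white Gaussian noise. The construction draws on Derrida's hierarchical energy model [23] and on the geometric power allocation of superposition codes [24]. Conditioning on a variable that makes the sensors independent follows [16], and strong data processing was used for multiterminal converses in [25].

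Fix $r\in(0,1)$ and a rooted tree of depth $L$ in which each node at depth $l-1$ has $K_l$ children. Put $B_l=\ln K_l$, $B_0=0$, and $B=\sum_lB_l$. A snapshot is generated as follows.

1) **Draw a dictionary** $S$ by assigning an independent $\mathcal N(0,I_N/N)$ *atom* to every node except the root.

2) **Choose paths:** Each sensor $j$ independently receives a uniformly random path from the root to a leaf. Call its atoms $\xi_{j,1},\dots,\xi_{j,L}$.

3) **Superpose:** With independent $z_j\sim\mathcal N(0,I_N/N)$, set
$$x_j=\sum_{l=1}^L\sqrt{r^{l-1}-r^l}\;\xi_{j,l}+r^{L/2}z_j.$$

The paths and a fine quantization of $S$ describe everything except the noise. So for every $\varepsilon>0$ there is a constant $C_S$, independent of $J$, with
$$R(D)\le C_S+JB\qquad\text{when all }D_j=r^L+\varepsilon.\tag{5}$$

We take $K_l=\lceil e^{wb_l}\rceil$, where $w$ is a large parameter and
$$b_l=(1-r)^2\,l\,r^{l-1}\quad\text{(digital case)},\qquad b_l=\tfrac12(1-r^l)\ln\tfrac1r\quad\text{(linear case)}.$$

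**Lemma 4.** *Fix $r$, $L$, and $\varepsilon>0$. For all sufficiently large $w$ there is an $N$ with the following property. At any block length $n$, let one sensor send a message $W$ of cost $c$, digital or linear according to the choice of $b_l$. Let $\Delta$ be its distortion when the decoder knows $W$ and all $n$ dictionaries. Then*
$$c+w\Delta\ge(1-\varepsilon)w.$$

*Proof.* We may assume that $c\le w$. By conditioning, we may take the encoder to be deterministic. In the linear case, we may take $W=\Phi x^n$ with $M=nc$ orthonormal rows. Drop the index $j$, and let $S$ and $\theta$ denote the dictionaries and the paths of the whole block.

A *pattern* is a vector $k\in\{0,\dots,L\}^n$. Write $k^-_t=\max(k_t-1,0)$ and $\beta(k)=\sum_t\sum_{l\le k_t}B_l$. Let $\xi_{\le k}$ consist of the first $k_t$ atoms on the true path of each snapshot $t$.

Let $q_k(\cdot\mid\xi_{\le k})$ be the mass function or density of $W$ given only these atoms, the remaining ones being averaged out. Write $q$ for the case in which all atoms on the paths are given. Let $p(\cdot\mid S)$ be the mass function or density of $W$ given $S$. Define the integrable variables
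$$a(k)=-\ln q_k(W\mid\xi_{\le k}),\qquad a_S=-\ln p(W\mid S).$$

Draw $\theta'$ independently from the posterior of $\theta$ given $(W,S)$. Let $\ell_t$ be the depth to which $\theta$ and $\theta'$ agree in snapshot $t$, and put
$$G=\frac1nE\sum_t(1-r^{\ell_t})\in[0,1].$$
We show that the cost is nearly at least $wG$ and the distortion nearly at least $1-G$.

Set $\Lambda=n\ln(L+1)$. Bounding a maximum by a sum and applying Jensen's inequality gives
$$Ee^{Y_k}\le1\ \text{ for every pattern }k\quad\Longrightarrow\quad E\max_kY_k\le\Lambda.\tag{6}$$

*Step 1: two bounds on $Ea_S$.* For fixed $k$ there are $e^{\beta(k)}$ possible tuples $\pi$ of path prefixes. Their joint density with $W$ satisfies $p(y,\pi\mid S)\le p(y\mid S)$. Reading integrals as sums in the digital case, we get
$$Ee^{a_S-\beta(k)-a(k)}\le E\sum_\pi e^{-\beta(k)}\int q_k(y\mid\xi(\pi))\,dy=1.$$
By (6),
$$Ea_S\le E[\beta(\ell^-)+a(\ell^-)]+\Lambda.\tag{7}$$

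Next let $Z_k=e^{-nB}\sum_\vartheta q(W\mid\xi(\vartheta))$, where $\vartheta$ ranges over the tuples of paths whose agreement pattern with $\theta$ is exactly $k$. There are at most $e^{nB-\beta(k)}$ terms. Given $\theta$, its atoms, and $W$, all other atoms retain their original independent laws. Each term therefore has conditional mean $e^{-a(k)}$, and $E[Z_ke^{\beta(k)+a(k)}]\le1$. By (6), $E[\ln Z_\ell+\beta(\ell)+a(\ell)]\le\Lambda$.

Bayes' rule gives $P(\ell=k\mid\theta,W,S)=Z_ke^{a_S}$. Hence $-E[\ln Z_\ell+a_S]=H(\ell\mid\theta,W,S)\le\Lambda$. Adding the two inequalities yields
$$Ea_S\ge E[\beta(\ell)+a(\ell)]-2\Lambda.\tag{8}$$
From (7) and (8),
$$E\sum_tB_{\ell_t}\le E[a(\ell^-)-a(\ell)]+3\Lambda.\tag{9}$$

*Step 2: the digital cost.* Fix $k$ and condition on $\xi_{\le k^-}$. For each $t$ with $k_t\ge1$, let $\zeta_t$ be the signal in snapshot $t$ minus the contribution of its first $k_t-1$ atoms. Coordinate by coordinate, $\zeta_t$ and atom $k_t$ are Gaussian with squared correlation $1-r$, whatever the value of $k_t$.

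For a message value $y$, apply hypercontractivity to $f(\zeta)=P(W=y\mid\zeta,\xi_{\le k^-})$. This function takes values in $[0,1]$ and has mean $q_{k^-}(y)$. For $\delta>0$ we obtain
$$E\big[q_k(y)^{1+\delta}\mid\xi_{\le k^-}\big]\le q_{k^-}(y)^{1+\delta\gamma},\qquad\gamma=\frac r{1+(1-r)\delta}.$$
Divide by $q_{k^-}(y)^{\delta\gamma}$ and sum over the values $y$ of positive probability. This shows that $Ee^{\delta(\gamma a(k^-)-a(k))}\le1$. By (6), $\gamma Ea(\ell^-)\le Ea(\ell)+\Lambda/\delta$.

Put $\kappa=r/(1-r)$, so that $1/\gamma-1=(1+\delta)/\kappa$. Then (9) gives
$$Ea(\ell)\ge\frac\kappa{1+\delta}E\sum_tB_{\ell_t}-O_{r,L,\delta}(n).$$
By induction on $l$,
$$b_1+\dots+b_l+\kappa b_l=1-r^l.\tag{10}$$
Since $nc\ge H(W\mid S)=Ea_S$ and $B_l\ge wb_l$, inequality (8) now yields
$$c\ge\frac{wG}{1+\delta}-O_{r,L,\delta}(1).\tag{11}$$

*Step 3: the linear cost.* Here $q_k$ is Gaussian with covariance $\Sigma_k=\Phi\operatorname{diag}_t(r^{k_t}I_N/N)\Phi^T$, and $\Sigma_{k^-}\preceq\Sigma_k/r$. We have $a(k)=\frac12\ln\det(2\pi\Sigma_k)+\frac12\chi_k$, where each $\chi_k$ is chi-square with $M$ degrees of freedom.

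Chi-square tail bounds and a union bound give $E\max_k|\chi_k-M|=O(\sqrt{M\Lambda}+\Lambda)$. Thus the right side of (9) is at most $\frac M2\ln\frac1r+O(\sqrt{M\Lambda}+\Lambda)$. Its left side is at least $\frac{nwG}2\ln\frac1r$. As $c\le w$,
$$c\ge wG-O_{r,L}(\sqrt w+1).\tag{12}$$

*Step 4: the distortion.* Write $x^n=s(\theta)+r^{L/2}z$, where $s(\theta)$ is the contribution of the atoms. For a fixed tree, the Gram matrix of the atoms in one dictionary converges in $L^1$ to the identity as $N\to\infty$. Hence, uniformly in $n$ and in the encoder,
$$E\|E[s(\theta)\mid W,S]\|^2=E\langle s(\theta),s(\theta')\rangle\le n(G+o_N(1)).$$

We also have $E\|E[z\mid W,S]\|^2\le2nc/N$. In the digital case, $I(z;W,S)=I(z;W\mid S)\le nc$, and a law with mean $\bar z$ has relative entropy at least $N\|\bar z\|^2/2$ from the law of $z$. In the linear case, revealing $\theta$ as well makes the conditional mean $\Phi^T\Phi z$, whose energy is $M/N$.

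Since $E\|x^n\|^2=n$,
$$\Delta\ge1-\Big(\sqrt{G+o_N(1)}+\sqrt{2w/N}\Big)^2=1-G-o_N(1).$$
Combine this with (11) or (12), choosing $\delta$ small, then $w$ large, and then $N$ large. ∎

*Proof of necessity in Theorems 1 and 3.* Give the dictionaries to the decoder, which can only help it. The sensors are conditionally independent given $S$, so the other messages are of no use in estimating $x_j^n$. Summing Lemma 4 over the sensors shows that every achievable pair satisfies
$$c+w\sum_j\Delta_j\ge(1-\varepsilon)wJ.$$

Suppose that the inequality of Theorem 1 always holds. By (5),
$$\alpha(C_S+JB)+wJ\lambda(r^L+\varepsilon)\ge(1-\varepsilon)wJ.$$
Divide by $wJ$. Let $J\to\infty$, then $w\to\infty$, and then $\varepsilon\to0$. This gives
$$\alpha\sum_{l=1}^Lb_l+\lambda r^L\ge1.\tag{13}$$
Set $r=e^{-\tau/L}$ and let $L\to\infty$. By (10), $\sum_lb_l\to1-e^{-\tau}-\tau e^{-\tau}$. With $\tau=\lambda/\alpha$, inequality (13) becomes $\alpha(1-e^{-\lambda/\alpha})\ge1$.

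If the inequality of Theorem 3 always holds, the same argument gives (13) with $\mu$ in place of $\alpha$. In this case $\sum_lb_l\to\frac12(\tau-1+e^{-\tau})$. Taking $\tau=2/\mu$ gives $\lambda\ge\frac\mu2(e^{2/\mu}-1)$. ∎

## V. CONCLUSIONS

For long blocks of i.i.d. snapshots under mean squared error, the cost of not collaborating is bounded by absolute constants, and Theorems 1 and 3 give their best values.

**Compressible signals:** Duarte et al. [1] raised the extension of joint sparsity to signals that are only approximately sparse. In our block setting, any bound on $R(D)$ provides one. Suppose that every $x_j$ has expected energy at most $1$ on a common random set of $K$ coordinates and at most $d/2$ off that set. Describe the set, and add white Gaussian noise of energy $d/2$ on it. When all targets equal $d$, this gives
$$R(D)\le\ln\binom NK+\frac{JK}2\ln(1+2/d).$$
By Theorem 2, an average of $M$ Gaussian measurements per sensor and snapshot gives asymptotic distortion at most
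$$d\,(1+2/d)^{K/M}\binom NK^{2/(JM)}$$
at every sensor, whatever the law of the coefficients. For exactly sparse signals we may let $d\to0$, and the bound vanishes whenever $M>K$.

**Application to sensor networks:** Gaussian sensors need to know only their row counts and the time-sharing schedule. Choosing these, and decoding, require the law of the ensemble. Our bounds concern total cost rather than a prescribed division of it. We give no bound on the block length, and we do not claim that the decoders are efficient. Whether an efficient decoder can attain the curve of Theorem 3 is left open.
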